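# A Short Proof of a Corrected Convergence Theorem for Split Systems of Nonconvex Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Pitea and Zhu stated a strong convergence theorem for a projection algorithm that treats a split system of variational inequalities on uniformly prox-regular sets together with a fixed point problem. Read literally, the statement is false. We give a short, self-contained proof of it, with the original constants, for every solution that satisfies the projection equations used in the original proof. Under the original hypotheses, these are exactly the solutions for which the inequalities hold on the whole constraint sets and the residuals of the second system do not exceed the prox-regularity radius of its constraint set. Examples on the real line show that neither condition can be omitted.

**Keywords:** split problems; prox-regular sets; nonconvex variational inequalities; nearly Lipschitz operators; strong convergence

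**MSC:** 47H10; 47J20; 47J25; 49J40

## 1. Introduction

The variational inequality of Stampacchia [1] asks for a point $x$ of a closed convex set $C$ such that
$$\langle Fx,c-x\rangle\ge 0,\quad \forall c\in C.$$
It can be rewritten as $x=P_C(x-Fx)$, and projection methods rest on this reformulation.

In 2012, Censor et al. [2] coupled two such inequalities through a bounded linear operator, obtaining the split variational inequality problem. In 2016, Kazmi [3] replaced each inequality by a system and proved the convergence of a projection algorithm by a contraction estimate in the norm $\|x\|+\|y\|$.

Variational inequalities on uniformly prox-regular sets were studied by Bounkhel et al. [4], and in split form by Kazmi [5]. Petrot and Balooee [6] combined nonconvex systems with fixed point problems for nearly uniformly Lipschitz operators. In this setting the passage to a projection equation needs care, and Ansari et al. [7] identified errors of this kind in several earlier papers.

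In 2019, Chen et al. [8] introduced the split system of nonconvex variational inequalities (SSNVI). Their main result [8, Theorem 2] asserts that a projection algorithm converges to a solution that is also a fixed point of a given operator. The proof depends on two reformulation lemmas, an existence theorem obtained from Banach's principle, and four quoted results.

That assertion cannot be proved exactly as printed, because Section 5 gives counterexamples. Its proof assumes that solutions satisfy the projection equations [8, (15)–(18)], and some solutions do not. We call a solution *proper* if it satisfies them. Theorem 1 proves convergence to a proper solution that is a fixed point, without tightening any numerical hypothesis. It also drops the hypotheses $\chi_1+\chi_2<1$ and $M<1$. Proposition 1 identifies the proper solutions in terms of the inequalities themselves.

The contraction estimate in our proof is that of [3,8]. The simplification lies in what surrounds it. We compare each step directly with the given solution, so no existence or uniqueness theorem is needed. One elementary lemma handles all the projections, a single indexed estimate handles both components, and the convergence is read off from that estimate. No external theorem is invoked.

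## 2. Preliminaries

Let $K$ be a nonempty closed subset of a real Hilbert space, and let $P_K(u)$ be the set of points of $K$ nearest to $u$. A vector $\tau$ is a proximal normal to $K$ at $p$ if $p\in P_K(p+\alpha\tau)$ for some $\alpha>0$.

**Definition 1** ([9,10])**.** For $r\in(0,\infty]$, the set $K$ is *uniformly $r$-prox-regular* if $\langle\tau,c-p\rangle\le\frac{\|\tau\|}{2r}\|c-p\|^2$ for all $p,c\in K$ and all proximal normals $\tau$ at $p$.

We need only the case $\tau=u-p$ with $p\in P_K(u)$, namely
$$\langle u-p,c-p\rangle\le\frac{\|u-p\|}{2r}\|c-p\|^2,\quad\forall c\in K. \tag{1}$$

The next lemma and its proof are classical; see [11, Theorem 4.8], [9, Theorem 4.8] and [12, Lemma 2.20]. For $r=\infty$, the quotient $r/(r-r')$ is read as $1$.

**Lemma 1.** *Let $K$ be uniformly $r$-prox-regular, and let $u,u'$ lie within distance $r'<r$ of $K$. If $p\in P_K(u)$ and $p'\in P_K(u')$, then*
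$$\|p-p'\|\le\frac{r}{r-r'}\|u-u'\|.$$

**Proof.** Adding (1) for $(u,p)$ at $c=p'$ and for $(u',p')$ at $c=p$ gives
$$\|p-p'\|^2-\langle u-u',p-p'\rangle\le\frac{r'}{r}\|p-p'\|^2 .$$
Now apply the Cauchy–Schwarz inequality. □

Suppose that $F$ is $\mu$-Lipschitz and $\nu$-strongly monotone, that is, $\|Fu-Fv\|\le\mu\|u-v\|$ and $\langle Fu-Fv,u-v\rangle\ge\nu\|u-v\|^2$. Expanding the square gives
$$\|(I-F)u-(I-F)v\|\le\kappa(F)\|u-v\|,\qquad \kappa(F):=\sqrt{1-2\nu+\mu^2}. \tag{2}$$
As in [8], the constants are understood to make the radicand nonnegative.

**Definition 2** ([13])**.** An operator $S\colon K\to K$ is *nearly uniformly $L$-Lipschitz* with respect to a nonnegative sequence $\sigma_n\to0$ if $\|S^nu-S^nv\|\le L(\|u-v\|+\sigma_n)$ for all $u,v\in K$ and $n\ge1$.

## 3. The Split System and Its Solutions

Throughout, $i\in\{1,2\}$ and $j=3-i$. We write $(x_1,x_2)$ and $A_1,A_2$ for the objects called $(x,y)$ and $A,B$ in [8]. The standing assumptions are those of [8].

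**(A1)** The nonempty closed sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ are uniformly $l$-prox-regular and uniformly $k$-prox-regular, respectively. The numbers $l'\in(0,l)$ and $k'\in(0,k)$ are fixed, and $A_i\colon\mathcal H_1\to\mathcal H_2$ are bounded linear operators.

**(A2)** The operators $\Phi_i\colon\mathcal H_1\to\mathcal H_1$, $\phi_i\colon C\to C$, $\Psi_i\colon\mathcal H_2\to\mathcal H_2$ and $\psi_i\colon Q\to Q$ are Lipschitz and strongly monotone, and $\|\Phi_i\|<l'$ on $C$.

**(A3)** The operator $S_i\colon C\to C$ is nearly uniformly $L_i$-Lipschitz with respect to $\{\sigma_{i,n}\}$. We put $S=(S_1,S_2)$ and $L=\max\{L_1,L_2\}$.

**Remark 1.** In [8], $\Phi_i$ and $\Psi_i$ have two arguments. Their Lipschitz condition "in the first variable" is applied there with different second arguments, for instance in [8, (19)]. Taking equal first arguments shows that the operators then do not depend on the second argument, so we suppress it. Example 3 shows that the theorem fails if the conditions are imposed only for equal second arguments.

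Put $T_i=\phi_i-\Phi_i$ and $U_i=\psi_i-\Psi_i$. The constants of [8] are
$$w=\frac{l}{l-l'},\qquad \chi_i=w\big(\kappa(\phi_i)+\kappa(\Phi_i)\big),\qquad \bar\chi_i=\frac{k}{k-k'}\big(\kappa(\psi_i)+\kappa(\Psi_i)\big),$$
$$M=\max_{i=1,2}\ \chi_j(1+2\bar\chi_i).$$
Since $T_i=(I-\Phi_i)-(I-\phi_i)$, inequality (2) shows that $T_i$ is $(\kappa(\phi_i)+\kappa(\Phi_i))$-Lipschitz. The same reasoning applies to $U_i$.

The SSNVI asks for $x\in C\times C$ with $A_ix_i\in Q$ such that, for $i=1,2$,
$$\langle T_ix_j-x_i,\,c-x_i\rangle\le\frac{\|T_ix_j-x_i\|}{2l}\|c-x_i\|^2,\quad\forall c\in\phi_i(C), \tag{3}$$
$$\langle U_iA_jx_j-A_ix_i,\,d-A_ix_i\rangle\le\frac{\|U_iA_jx_j-A_ix_i\|}{2k}\|d-A_ix_i\|^2,\quad\forall d\in\psi_i(Q). \tag{4}$$
Its solution set is denoted by $\Xi$. A solution is *proper* if
$$x_i\in P_C(T_ix_j),\qquad A_ix_i\in P_Q(U_iA_jx_j),\qquad i=1,2. \tag{5}$$
These are the relations [8, (15)–(18)].

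The following proposition determines when they hold. It serves only to translate Theorem 1 into the language of (3) and (4).

**Proposition 1.** *Assume (A1), (A2) and $\chi_1,\chi_2<1$. Let $x\in\Xi$ satisfy $\|\Psi_i(A_jx_j)\|\le k'$ for $i=1,2$. Then $x$ is proper if and only if both of the following hold for $i=1,2$:*

- ***(R1)*** *Inequalities (3) and (4) hold for all $c\in C$ and $d\in Q$. This is automatic if $\phi_i$ and $\psi_i$ are onto.*
- ***(R2)*** *$\|U_iA_jx_j-A_ix_i\|\le k$. This is automatic if $k=\infty$.*

**Proof.** If $x$ is proper, then (1) gives (R1). Moreover, $\|U_iA_jx_j-A_ix_i\|=\operatorname{dist}(U_iA_jx_j,Q)\le\|\Psi_i(A_jx_j)\|\le k'$, which gives (R2).

For the converse, put $\rho=\|u-p\|$ and note that the inequality in (1) can be written as
$$\|u-c\|^2\ge\rho^2+(1-\rho/r)\|c-p\|^2. \tag{6}$$
If it holds for all $c\in K$ and $\rho\le r$, then $p\in P_K(u)$. Thus (R1) and (R2) give the second half of (5). For the first half, it suffices to show that $\rho=\|T_ix_j-x_i\|\le l$, and we may assume that $l<\infty$.

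Let $a=\kappa(\phi_i)$ and $b=\kappa(\Phi_i)$, so that $a+b<1-l'/l$. For $c,c'\in C$, inequality (2) gives $(1-b)\|c-c'\|\le\|\Phi_ic-\Phi_ic'\|<2l'$. Hence $\operatorname{diam}C\le2l$.

The increments of the orbit $\{\phi_i^m(x_j)\}$ therefore lie within $2la$ of $\phi_i(x_j)-x_j$, again by (2). Their averages $(\phi_i^m(x_j)-x_j)/m$ tend to $0$, so $\|\phi_i(x_j)-x_j\|\le2la$. Consequently,
$$\rho\le\|\phi_i(x_j)-x_j\|+\|(I-\Phi_i)x_j-(I-\Phi_i)x_i\|+\|\Phi_ix_i\|\le2l(a+b)+l'<2l-l'.$$
If $\rho>l$, then (6) with $u=T_ix_j$, $p=x_i$ and $c=\phi_i(x_j)$ yields
$$l'^2>\|\Phi_ix_j\|^2\ge\rho^2-4l(\rho-l)=(2l-\rho)^2>l'^2,$$
which is a contradiction. □

## 4. Convergence of the Iterative Algorithm

Fix $\varsigma>0$ and numbers $\iota_n\in[0,1]$ with $\sum_n\iota_n=\infty$. In our notation, the algorithm [8, (12)] passes from $x=x^{(n)}$ to $x^{(n+1)}$ by
$$\begin{cases} f_i\in P_C(T_ix_j),\\ h_i\in P_Q(U_iA_jf_j),\\ t_i=f_i+\varsigma A_i^*(h_i-A_if_i),\\ p_i\in P_C(t_i),\\ x_i^{(n+1)}=(1-\iota_n)x_i+\iota_nS_i^np_i. \end{cases} \tag{7}$$
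As in [8], the theorem concerns a sequence for which these steps can be carried out. In particular, the arguments of $T_i$ and $U_i$ lie in their domains; see also Remark 2.

**Theorem 1.** *Assume (A1)–(A3) and $\gamma:=LwM<1$. Let $x^*\in Fix(S)$ be a proper solution, and let $\{x^{(n)}\}$ be computed by (7). Suppose that, at every step and for $i=1,2$,*
$$\|\Psi_i(A_jf_j)\|\le k',\qquad \|\Psi_i(A_jx_j^*)\|\le k',\qquad \varsigma\|A_i\|^2\le2,\qquad \|t_i-f_i\|\le l'. \tag{8}$$
*Then $x^{(n)}$ converges strongly to $x^*$.*

**Proof.** The operators $\phi_i$ and $\psi_i$ take values in $C$ and $Q$, and $f_i\in C$. By (A2) and (8), every point projected in (5) or (7) therefore lies within $l'$ of $C$ or within $k'$ of $Q$, respectively. We use Lemma 1 to compare the three projections in (7) with the two in (5) and with $x_i^*\in P_C(x_i^*)$. This gives
$$\|f_i-x_i^*\|\le\chi_i\|x_j-x_j^*\|,\qquad \|h_i-A_ix_i^*\|\le\bar\chi_i\|A_j\|\,\|f_j-x_j^*\|,\qquad \|p_i-x_i^*\|\le w\|t_i-x_i^*\|.$$

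By (8), we have $0\le\varsigma A_i^*A_i\le2I$, so $\|I-\varsigma A_i^*A_i\|\le1$. Also, $\varsigma\|A_i\|\|A_j\|\le2$. Hence
$$\begin{aligned}\|t_i-x_i^*\|&=\|(I-\varsigma A_i^*A_i)(f_i-x_i^*)+\varsigma A_i^*(h_i-A_ix_i^*)\|\\ &\le\chi_i\|x_j-x_j^*\|+2\bar\chi_i\chi_j\|x_i-x_i^*\|.\end{aligned}$$

Put $e_n=\sum_i\|x_i^{(n)}-x_i^*\|$. Summing over $i$ gives $\sum_i\|p_i-x_i^*\|\le wMe_n$. Since $S_i^nx_i^*=x_i^*$, assumption (A3) yields
$$e_{n+1}\le(1-\iota_n)e_n+\iota_n\big(\gamma e_n+L\sigma_{1,n}+L\sigma_{2,n}\big).$$

Given $\delta>0$, choose $N$ such that $L(\sigma_{1,n}+\sigma_{2,n})\le(1-\gamma)\delta$ for $n\ge N$. For these $n$,
$$e_{n+1}-\delta\le\big(1-(1-\gamma)\iota_n\big)(e_n-\delta),$$
and so
$$e_{n+1}\le\delta+e_N\exp\Big(-(1-\gamma)\sum_{m=N}^n\iota_m\Big).$$
The right-hand side tends to $\delta$, which was arbitrary. Thus $e_n\to0$. □

The last paragraph is the usual argument for recursions of this type, as in [14].

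We now return to the statement of [8]. We read its conditions (13) and (14) with the omitted norms restored, with $\varsigma>0$, and with the undefined symbol $r'$ equal to $l'$.

**Corollary 1** (corrected form of [8, Theorem 2])**.** *Assume the hypotheses of [8, Theorem 2], read as above and as in Remark 1. Suppose that the point $x^*\in\Xi\cap Fix(S)$ occurring in them satisfies (R1) and (R2). Then the algorithm converges strongly to $x^*$.*

**Proof.** Those hypotheses include (A1)–(A3), $LwM<1$ and $\chi_1+\chi_2<1$. Condition [8, (13)] gives the first two bounds in (8). Condition [8, (14)] states that $\varsigma<2/\|A_i\|^2$ and $\varsigma\big(1+\|A_i^*(h_i-A_if_i)\|\big)<l'$, which gives the other two. By Proposition 1, $x^*$ is proper, so Theorem 1 applies. □

**Remark 2.** The points $x_j^{(n)}$ and $A_jf_j$ need not stay in $C$ and $Q$, so one may wish to define $\phi_i$ and $\psi_i$ on larger sets with the same constants. The proof of Theorem 1 is then unchanged, provided that the points projected in (5) and (7) remain within $l'$ of $C$ or within $k'$ of $Q$, respectively.

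**Remark 3.** If $l=k=\infty$, then Lemma 1 holds with constant $1$ at any distance. The bounds involving $l'$ and $k'$ are then unnecessary, and by (6) every solution satisfying (R1) is proper. Taking $S_i=I$ gives the convex case [8, Corollary 1] whenever such a solution exists.

## 5. Examples

In all three examples, $\mathcal H_1=\mathcal H_2=\mathbb R$, $A_i=S_i=I$, $L=1$, $\varsigma=\iota_n=\frac12$, $l=20$ and $l'=10$. Thus $w=2$ and $t_i=\frac12(f_i+h_i)$. Examples 1 and 2 satisfy every hypothesis of [8, Theorem 2], and all their steps are defined from any starting point in $C\times C$.

**Example 1** (the bound in (R2) is sharp)**.** Let $0<\varepsilon\le1$, $C=[-1,1]$, $Q=\{-1,1\}$, $k=1$ and $k'=1-\varepsilon/2$. With $a=(1,-1)$, set
$$\phi_i=\psi_i=I,\qquad \Phi_i(s)=s-a_i,\qquad \Psi_i(s)=s+\varepsilon a_i.$$
Then $\chi_i=\bar\chi_i=M=0$, $T_i\equiv a_i$, $U_i\equiv-\varepsilon a_i$ and $|\Psi_i(a_j)|=1-\varepsilon<k'$.

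The point $a$ belongs to $\Xi$. Indeed, the residual in (3) vanishes, and (4) holds with equality at both points of $Q$. Condition (R1) holds, but the residual in (R2) equals $k+\varepsilon$.

The algorithm gives $f_i=a_i$, $h_i=-a_i$ and $p_i=0$. Hence $x^{(n)}\to(0,0)$, which is not in $\Xi$ because $0\notin Q$.

**Example 2** ((R1) cannot be omitted)**.** Let $C=Q=[0,1]$, $k=20$ and $k'=10$, and set
$$\phi_i(s)=0.9s,\qquad \Phi_i(s)=s-2,\qquad \psi_i=I,\qquad \Psi_i(s)=s-0.9.$$
Then $\chi_i=M=0.2$, $\bar\chi_i=0$ and $\gamma=0.4$.

The point $(0.9,0.9)$ belongs to $\Xi$ and satisfies (R2). Indeed, the residual in (3) is positive and is tested only against $c\le0.9$, while the residual in (4) vanishes.

The algorithm gives $f_i=1$, $h_i=0.9$ and $p_i=0.95$. Its limit $(0.95,0.95)$ violates (4) at $d=0.9$. Interchanging $(\phi_i,\Phi_i)$ with $(\psi_i,\Psi_i)$ gives a counterexample in which only $\psi_i$ fails to be onto.

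**Example 3** (the reading in Remark 1)**.** Let $C=Q=[-1,1]$, $k=20$, $k'=10$ and $\phi_i=\psi_i=I$. Take the two-argument operators $\Phi_i(s,t)=s+6t$ and $\Psi_i(s,t)=s$. For fixed $t$, they are $1$-Lipschitz and $1$-strongly monotone in $s$, and all residuals vanish at $(0,0)$.

The algorithm [8, (12)] gives $f_i=P_C(-6x_i)$ and $h_i=0$. Started at $(\frac16,\frac16)$, it alternates between this point and its negative.

## 6. Conclusions

For proper solutions, the convergence theorem of [8] follows, with its original constants, from one projection inequality and one error recursion. Under the hypotheses of [8], properness is equivalent to (R1) and (R2), and the theorem is false if either condition is omitted. As in [8], the bounds (8) and the requirement that the steps be defined are assumptions on the computed sequence. It would be useful to derive them from conditions on the initial point alone.
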